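# Optimal and Adaptive Estimation of Toeplitz Covariance Matrices with Arbitrary Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Toeplitz covariance matrices describe stationary time series, including long memory series whose covariances are not summable. The existing minimax theory for estimating them under the spectral norm requires a bounded spectral density. In this paper we determine the minimax risk over the class $|\sigma_m|\le a_m$, up to absolute constants, for every nonincreasing sequence $(a_m)$, every sample size and every dimension. One data-driven estimator is optimal for all these classes. This follows from an oracle inequality that holds for every Toeplitz covariance matrix. For polynomial decay the risk has three regimes, and the same rates hold over smoothness classes that contain unbounded spectral densities. We also obtain a necessary and sufficient condition for consistent estimation from a single series. It is strictly weaker than summability.

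**Keywords:** Adaptive estimation, Hankel matrix, long memory, minimax lower bound, oracle inequality, spectral norm, tapering, Toeplitz covariance matrix.

**AMS Subject Classification:** Primary 62H12; secondary 62M15, 62C20.

## 1 Introduction

Estimates of the covariance matrix of a stationary series are needed for prediction, whitening and signal detection. In hydrology, network traffic and finance, the covariances often decay too slowly to be summable. The spectral density may then be unbounded, in which case the norm of the covariance matrix grows with its dimension.

Suppose that $X_1,\dots,X_n$ are independent $N_p(0,\Sigma)$ vectors, where $\Sigma=(\sigma_{|s-t|})$ lies in the set $\mathcal T_p$ of positive semidefinite Toeplitz matrices. Let $\|\cdot\|$ be the spectral norm. The minimax risk over $\mathcal H\subset\mathcal T_p$ is
$$R(\mathcal H)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal H}\mathbb E\|\hat\Sigma-\Sigma\|^2 .$$
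Cai, Ren and Zhou (2013) considered the class $\mathcal G_\beta(M)$ given by $|\sigma_m|\le M(m+1)^{-\beta-1}$, and a ball $\mathcal F_\beta(M_0,M)$ of $\beta$-Hölder spectral densities. For both they proved that
$$R\asymp\Big(\frac{\log(np)}{np}\Big)^{\frac{2\beta}{2\beta+1}}\quad\text{if }\ \beta>0\ \text{ and }\ \Big(\frac{np}{\log(np)}\Big)^{\frac1{2\beta+1}}\le \frac p2. \tag{1}$$
Their estimator depends on $\beta$. Klockmann and Krivobokova (2024) attained this rate with a positive definite spline estimator when the density is bounded away from zero. Huang, Ing and Tsay (2026) attained it without knowledge of $\beta$, and allowed certain dependent and non-Gaussian observations. All these results use a uniform bound on the spectral density.

In the present paper we allow any nonincreasing bound on the covariances. For $a_0\ge a_1\ge\dots\ge a_{p-1}\ge0$, let
$$\mathcal G(a)=\{\Sigma\in\mathcal T_p:\ |\sigma_m|\le a_m\text{ for }0\le m<p\}.$$
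The envelope $a$ may depend on $n$ and $p$. Write $N=np$, $L(x)=1+\log x$ and $\psi(u)=\sqrt u+u$, and define
$$A_l=\sum_{m<l}a_m,\qquad B_k=\sum_{k\le m<p}a_m,\qquad W_k=\max_{1\le l\le k}A_l\,\psi\Big(\frac{kL(k/l)}{N}\Big),$$
$$\rho(a)=\min_{1\le k\le p}(B_k+W_k). \tag{2}$$
Our main result is the following.

**Theorem 1** *There are absolute constants $c,C>0$ and an estimator $\hat\Sigma$, not depending on $a$, such that for all $n,p\ge1$ and every nonincreasing envelope $a$,*
$$c\,\rho(a)^2\le R(\mathcal G(a))\le\sup_{\Sigma\in\mathcal G(a)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\rho(a)^2 .$$

The maximum over $l$ has a simple meaning. A spectral density in the class can have height of order $A_l$ on an interval of length $1/l$. At resolution $1/k$ this interval consists of $k/l$ cells, each with about $N/k$ observations. The least favorable $l$ balances the height against the number of cells.

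For polynomial decay, Theorem 1 gives $R(\mathcal G_\beta(M))\asymp M^2\phi_\beta(n,p)$ for all $n$ and $p$, where
$$\phi_\beta(n,p)=\begin{cases}\min\Big\{\Big(\dfrac{L(np)}{np}\Big)^{\frac{2\beta}{2\beta+1}},\ \dfrac{L(p)}n\Big\},&\beta>0,\\[2mm] \log^2\Big(1+\dfrac{L(p)^{3/2}}{\sqrt n}\Big),&\beta=0,\\[2mm] \dfrac{p^{-2\beta}}{n},&-1\le\beta<0.\end{cases} \tag{3}$$
The first line contains (1), and the other two cover long memory. Theorem 5 extends the Hölder part of (1) in the same way. For fixed $n$ and a fixed infinite envelope, we show that the minimax risk tends to zero if and only if $\sum_{p/\log p\le m<p}a_m\to0$.

The upper bounds come from an oracle inequality, Theorem 2, which makes no assumption on $\Sigma\in\mathcal T_p$. Its stochastic term involves all the eigenvalues of $\Sigma$. A bound in terms of $\|\Sigma\|$ alone would lose a logarithmic factor in the last line of (3).

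The closest work under long memory is that of Tian and Yao (2020). For a density with a pole $|x|^{\beta}$, $-1<\beta<0$, their Remark 2.1 gives a deviation bound for the diagonally averaged sample covariance matrix. It corresponds to a squared error of order $p^{-2\beta}\log^2p/n$. They conjecture that this estimator can be inconsistent when $\beta<-1/2$ and $n\asymp p$. By (3), the optimal rate has no logarithm, and no estimator is uniformly consistent over $\mathcal G_\beta(M)$ in that range. Among other related papers, Xiao and Wu (2012) study banding under short range dependence, Comte (2001) treats unbounded spectral densities under $L^2$ loss, and Ing, Chiou and Guo (2016) estimate the inverse matrix of a long memory process.

Section 2 constructs the estimator and states the upper bounds, and Section 3 gives the lower bound. Section 4 derives explicit rates, and Section 5 discusses the scope of the results. Sections 6 and 7 contain the proofs.

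## 2 Methodology and Adaptive Upper Bound

Constants $c,C,C_1,\dots$ are positive and absolute unless stated otherwise. We write $\Sigma_{[k]}$ for the leading $k\times k$ block of $\Sigma$. We put $e_x=(1,e^{\mathrm ix},\dots,e^{\mathrm i(k-1)x})^T$, with the length $k$ given by the context.

For $k\le p$, cut each $X_i$ into $\lfloor p/k\rfloor$ consecutive blocks of length $k$ and discard the remainder. Let $S_k$ be the average of $YY^T$ over the resulting $\nu_k=n\lfloor p/k\rfloor\ge N/(2k)$ blocks $Y$. Let $\tilde\sigma_{k,m}$ be the mean of the $m$th diagonal of $S_k$. The spectral estimator of Bartlett (1950) and its expectation are
$$\hat v_k(x)=\frac{e_x^*S_ke_x}{k}=\sum_{|m|<k}\Big(1-\frac{|m|}k\Big)\tilde\sigma_{k,m}e^{\mathrm imx},\qquad v_k(x)=\frac{e_x^*\Sigma_{[k]}e_x}{k}.$$
Let $\hat v_{k,(j)}$ and $v_{k,(j)}$ be their $j$th largest values at the $k$ Fourier frequencies $2\pi i/k$.

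Let $\omega(u)=2(1-2|u|)_+-(1-4|u|)_+$. This is the trapezoidal taper used by Cai, Ren and Zhou (2013), rescaled to equal one on $[-1/4,1/4]$ and to vanish outside $(-1/2,1/2)$. For $k<p$, let $\hat\Sigma_k$ be the $p\times p$ Toeplitz matrix with entries $\omega(m/k)\tilde\sigma_{k,m}$, read as zero for $|m|\ge k/2$. Let $\hat\Sigma_p$ be the untapered Toeplitz matrix with entries $\tilde\sigma_{p,m}$.

We choose $k$ from the set $\mathcal K$ consisting of $p$ and the powers of two $1,2,4,\dots$ below $p$. For a sufficiently large absolute constant $K$, set
$$\hat\Theta=\frac1n\sum_{i=1}^n\max_{1\le j\le p}\frac{|e_{2\pi j/p}^*X_i|^2}{p},\qquad
\hat\tau_k=\max_{j\le k}\Big[\hat v_{k,(j)}\min\Big\{1,K\sqrt{\frac{kL(j)}N}\Big\}\Big]+K^3\frac kN\hat\Theta. \tag{4}$$
Following the comparison principle of Goldenshluger and Lepski (2011), define
$$\hat\Delta_l=\max_{k\in\mathcal K,\,k\ge l}\big(\|\hat\Sigma_k-\hat\Sigma_l\|-\hat\tau_k\big)_+,\qquad \hat k=\arg\min_{l\in\mathcal K}(\hat\Delta_l+\hat\tau_l),\qquad\hat\Sigma=\hat\Sigma_{\hat k}. \tag{5}$$
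Ties are resolved in favor of the smallest index. The truncation at one in (4) keeps the penalty from amplifying the error in $\hat v_k$. The term in $\hat\Theta$ makes up for what the truncation removes.

For a positive semidefinite matrix $S$, let $\Lambda_j(S)$ be the mean of its $j$ largest eigenvalues. Define
$$G_k=\max_{j\le k}\Lambda_j(\Sigma_{[k]})\sqrt{L(j)},\qquad\Theta=\max_{j\le p}\Lambda_j(\Sigma)L(j),\qquad V_k=G_k\sqrt{\frac kN}+\Theta\frac kN .$$
Logarithmically weighted rearrangements of this kind are familiar from the study of Gaussian maxima with unequal variances; see van Handel (2017). Finally, let
$$b_k=\min\{\|\Sigma-B\|:\ B\text{ real symmetric},\ B_{st}=0\text{ for }|s-t|\ge k\}.$$
The sequence $b_k$ is nonincreasing, and $b_p=0$.

**Theorem 2** *For all $n,p\ge1$ and every $\Sigma\in\mathcal T_p$, the estimator (5) satisfies*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\min_{1\le k\le p}(b_k+V_k)^2 .$$

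Bounding the right side over $\mathcal G(a)$ gives the upper half of Theorem 1.

**Theorem 3** *For every nonincreasing envelope $a$, $\ \sup_{\mathcal G(a)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\rho(a)^2$.*

**Remark 1** *Adding $(-\lambda_{\min}(\hat\Sigma))_+I$ to $\hat\Sigma$ gives a member of $\mathcal T_p$ and at most doubles the error. If the mean is unknown and $n\ge2$, the procedure can be applied to $n-1$ orthonormal contrasts of the observations.*

## 3 Minimax Lower Bound

The bound of Theorem 3 is sharp for each envelope separately.

**Theorem 4** *For all $n,p\ge1$ and every nonincreasing envelope $a$, $\ R(\mathcal G(a))\ge c\rho(a)^2$.*

We compute divergences in the more informative circulant experiment of Cai, Ren and Zhou (2013). Their least favorable densities are small bumps on a constant background. A general envelope calls for two changes. First, the background must be a peak of height $A_l$ and width $1/l$, where $l$ attains the maximum in $W_k$. Second, the perturbation must superpose bumps of all widths between $1/p$ and $1/k$, because many scales may contribute to $B_k$. Both parts are built as positive mixtures of positive definite windows, as in Pólya's criterion.

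Theorems 3 and 4 together prove Theorem 1.

## 4 Rates under Short and Long Memory

Let $1<r\le\infty$ and $\alpha=\beta+1/r>0$, and let $\gamma$ be the largest integer strictly below $\alpha$. Denote by $\mathcal F_{\beta,r}(M_0,M)$ the set of covariance matrices generated by even $2\pi$-periodic spectral densities $f\ge0$ with
$$\|f\|_r\le M_0,\qquad\|f^{(\gamma)}(\cdot+h)-f^{(\gamma)}\|_r\le M|h|^{\alpha-\gamma}\quad\text{for all }h.$$
For $r=\infty$ this is the Hölder class in (1). For $\beta\le0$ it contains unbounded densities.

**Theorem 5** *For all $n,p\ge1$,*
$$R(\mathcal G_\beta(M))\asymp M^2\phi_\beta(n,p)\quad(\beta\ge-1),\qquad R(\mathcal F_{\beta,r}(M_0,M))\asymp\phi_\beta(n,p)\quad(\beta>-1/r).$$
*The constants depend only on $\beta$ in the first relation, and only on $\beta,r,M_0,M$ in the second. The estimator (5) attains all these rates.*

In particular, under the decay $|\sigma_m|\le M/(m+1)$, consistent estimation is possible exactly when $n/L(p)^3\to\infty$. For a fixed number of series, the boundary of consistency lies between the polynomial classes.

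**Corollary 1** *Fix $n\ge1$ and a nonincreasing nonnegative sequence $(a_m)_{m\ge0}$. As $p\to\infty$,*
$$R(\mathcal G(a))\to0\quad\Longleftrightarrow\quad\sum_{p/\log p\le m<p}a_m\to0 .$$

For example, let $a_m=(m+1)^{-1}\{L(L(m+1))\}^{-d}$ with $d\ge0$. The sum is of order $(\log\log p)^{1-d}$. One series therefore suffices if and only if $d>1$, although none of these envelopes is summable.

## 5 Discussion

Theorem 1 shows that ignorance of the envelope costs only an absolute constant. The estimator need not know the scale of the data, the rate of decay, or whether the memory is short or long. Theorem 2 does not even assume that a spectral density exists.

Under long memory the lags close to $p$ cannot in general be discarded, yet each is estimated from few products. Bounding their contribution by the supremum of the symbol is too crude. Lemma 3 instead treats them through a Hankel matrix, whose norm is controlled by a Carleson condition.

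The constants, including $K$, have not been evaluated numerically. The proofs use Gaussianity, and formula (2) is claimed only for nonincreasing envelopes. Theorem 2 applies to other covariance patterns, such as seasonal ones, but need not be sharp for them.

## 6 Proofs of Main Theorems

We use the elementary bounds, valid for $x,y\ge1$,
$$L(xy)\le\min\{L(x)+L(y),\,L(x)L(y)\},\qquad L(x)\le\min\{x,2\sqrt x\},\qquad\sum_{i\le j}L(j/i)\le2j. \tag{6}$$
The function $\psi$ is subadditive, and $\psi(xu)\le x\psi(u)$ for $x\ge1$.

The $k\times k$ Toeplitz matrix with symbol $g$ is $T_k(g)=(2\pi)^{-1}\int_{-\pi}^\pi g(x)e_xe_x^*\,dx$. It satisfies $\|T_k(g)\|\le\|g\|_\infty$, and a spectral density $f$ corresponds to $g=2\pi f$. Three classical facts are used throughout.

- *Ky Fan's principle.* If $S\succeq0$, then $j\Lambda_j(S)=\max\{\operatorname{tr}QS:0\preceq Q\preceq I,\ \operatorname{tr}Q\le j\}$. A projection of rank $j$ attains the maximum.
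- *Schur's inequality.* Entrywise multiplication by a correlation matrix does not increase the spectral norm. An example is the matrix $((1-|s-t|/y)_+)$ for any $y>0$.
- *Bernstein's inequality.* A trigonometric polynomial of degree at most $k$ satisfies $\|g'\|_r\le k\|g\|_r$ for $1\le r\le\infty$.

### 6.1 Proof of Theorem 2

We may assume $\Sigma\ne0$. Put $Z_k=\|\hat v_k-v_k\|_\infty$. The following four lemmas are proved in Section 7.

**Lemma 1**

*(a) Let $S\succeq0$ and $\sum_iU_i^*U_i\preceq I$. For $j$ at most the dimension of $S$, the $j$th largest of the numbers $\|U_iSU_i^*\|$ is at most $\Lambda_j(S)$.*

*(b) For $j\le l\le k\le p$,*
$$\Lambda_j(\Sigma_{[l]})\le\Lambda_{j\lfloor k/l\rfloor}(\Sigma_{[k]})\le\Lambda_j(\Sigma_{[k]}).$$
*Moreover $V_l\le V_k\le2\Theta/\sqrt n$, and $V_k\le CV_l$ if $k\le8l$.*

*(c) Let $D_k$ be the block diagonal part of $\Sigma$ for consecutive blocks of length $k$, the last possibly shorter. Then $\Sigma\preceq2D_k+4b_kI$.*

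*(d) There is $C_1\ge1$ such that $G_k\le C_1\max_jv_{k,(j)}\sqrt{L(j)}$ and $\Theta\le C_1\max_jv_{p,(j)}L(j)$.*

**Lemma 2** *For $k\le p$ and $t\ge0$, with probability at least $1-Ce^{-t}$,*
$$Z_k\le C\{b_k+V_k+\|\Sigma\|\psi(kt/N)\}.$$

**Lemma 3** *For $t\ge0$, with probability at least $1-Ce^{-t}$,*
$$\|\hat\Sigma_p-\Sigma\|\le C\{V_p+\|\Sigma\|\psi(t/n)\}.$$

**Lemma 4** *We have $\mathbb E\hat\Theta^2\le C\Theta^2$. The event $\Omega=\{\hat\Theta\ge\Theta/(8C_1)\}$ satisfies $\mathbb P(\Omega^c)\le C\exp(-5\Theta/\|\Sigma\|)$.*

Fix $l\le p$ and put $\delta=b_l+V_l$. Let $k_*$ be the smallest element of $\mathcal K$ that is at least $\min(4l,p)$. Then $l\le k_*\le8l$, so $V_{k_*}\le C\delta$. In the rest of this proof $k$ ranges over the elements of $\mathcal K$ with $k\ge k_*$.

*Step 1: error at a fixed bandwidth.* Suppose $k<p$. The taper leaves the matrices in the definition of $b_l$ unchanged. By Schur's inequality it multiplies norms by at most three. Hence $\|\mathbb E\hat\Sigma_k-\Sigma\|\le4b_l$.

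The function $\omega(u)/(1-|u|)$, extended by zero, is Lipschitz with compact support. It therefore equals $\int e^{\mathrm iuy}\chi(y)\,dy$ for some $\chi\in L^1(\mathbb R)$. Thus $\hat\Sigma_k-\mathbb E\hat\Sigma_k$ has symbol $\int(\hat v_k-v_k)(x+y/k)\chi(y)\,dy$, and its norm is at most $CZ_k$.

Lemma 2, together with Lemma 3 when $k=p$, now shows that with probability at least $1-Ce^{-t}$,
$$F_k:=\|\hat\Sigma_k-\Sigma\|+Z_k\le C_2\{b_l+V_k+\|\Sigma\|\psi(kt/N)\}. \tag{7}$$

*Step 2: summation over bandwidths.* Put $l_0=l$ if $\|\Sigma_{[l]}\|\ge\|\Sigma\|/4$, and $l_0=p$ otherwise. In the second case Lemma 1(c) gives $\|\Sigma\|\le8b_l$. In both cases,
$$\|\Sigma\|\le4\|\Sigma_{[l_0]}\|,\qquad\|\Sigma\|\sqrt{l_0/N}\le8\delta .$$
Since $L(\lfloor x\rfloor)\ge\log x$, Lemma 1(b) with $j=1$ yields
$$G_k\ge\tfrac14\|\Sigma\|\sqrt{\log_+(k/l_0)},\qquad\Theta\ge\tfrac14\|\Sigma\|\log(p/l_0). \tag{8}$$
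Let $t_k=2\log_+(k/l_0)$. By (8), $\|\Sigma\|\psi(kt_k/N)\le8V_k$.

Set $\mathcal E_k=(F_k-C_2b_l-9C_2V_k)_+$. Applying (7) at $t_k+t$ gives
$$\mathbb P\big\{\mathcal E_k>C_2\|\Sigma\|\sqrt{k/N}\,\psi(t)\big\}\le Ce^{-t_k-t},\qquad t\ge0.$$
Therefore
$$\sum_k\mathbb E\mathcal E_k^2\le C\|\Sigma\|^2\sum_k\frac kN\min\Big(1,\frac{l_0^2}{k^2}\Big)\le C\|\Sigma\|^2\frac{l_0}N\le C\delta^2. \tag{9}$$
With $u=\Theta/\|\Sigma\|$, Lemma 4 and (8) also give
$$V_p^2\,\mathbb P(\Omega^c)\le C\frac{\|\Sigma\|^2}nu^2e^{-5u}\le C\frac{\|\Sigma\|^2}ne^{-4u}\le C\|\Sigma\|^2\frac{l_0}N\le C\delta^2. \tag{10}$$

*Step 3: the penalty.* Replacing $\hat v_k$ by $v_k$ changes the first term of $\hat\tau_k$ by at most $Z_k$. By Lemma 1(a,b), $v_{k,(j)}\le\Lambda_j(\Sigma_{[k]})\le\Lambda_j(\Sigma)$. Hence
$$\hat\tau_k\le KV_k+Z_k+K^3k\hat\Theta/N. \tag{11}$$
For a lower bound, use $\min(1,y)\ge y-y^2$ and Lemma 1(d):
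$$\hat\tau_k\ge\frac K{C_1}G_k\sqrt{\frac kN}-K^2\Theta\frac kN-Z_k+K^3\hat\Theta\frac kN .$$
Take $K=C_1\max(16,9C_2)$. On $\Omega$ we then have $\hat\tau_k\ge9C_2V_k-Z_k$. Since $\hat\tau_k\ge0$ everywhere,
$$\Xi:=\max_k\big(\|\hat\Sigma_k-\Sigma\|-\hat\tau_k\big)_+\le C_2b_l+\max_k\mathcal E_k+9C_2V_p1_{\Omega^c}.$$
By (9) and (10), $\mathbb E\,\Xi^2\le C\delta^2$.

*Step 4: the selection rule.* Definition (5) implies
$$\|\hat\Sigma_{\hat k}-\hat\Sigma_{k_*}\|\le\hat\Delta_{\min(\hat k,k_*)}+\hat\tau_{\max(\hat k,k_*)}\le2(\hat\Delta_{k_*}+\hat\tau_{k_*}).$$
Also $\hat\Delta_{k_*}\le\|\hat\Sigma_{k_*}-\Sigma\|+\Xi$. It follows that
$$\|\hat\Sigma-\Sigma\|\le3F_{k_*}+2\hat\tau_{k_*}+2\Xi .$$
By (9), $\mathbb EF_{k_*}^2\le C\delta^2$. By (11) and Lemma 4, the same bound holds for $\mathbb E\hat\tau_{k_*}^2$. Since $l$ was arbitrary, the theorem follows. ∎

### 6.2 Proof of Theorem 3

Let $\Sigma\in\mathcal G(a)$. Bounding row sums gives $b_k\le2B_k$. We claim that for all $k\le p$ and $\vartheta\in\{1/2,1\}$,
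$$\max_{j\le k}\Lambda_j(\Sigma_{[k]})L(j)^\vartheta\le C\max_{l\le k}A_lL(k/l)^\vartheta. \tag{12}$$
Given $j$, take $l=\lceil k/\sqrt j\rceil$. The part of $\Sigma_{[k]}$ with lags below $l$ has norm at most $2A_l$. The remainder has squared Frobenius norm at most $2k\sum_{l\le m<k}a_m^2\le2kA_k^2/l$. Ky Fan's principle and the Cauchy–Schwarz inequality give
$$\Lambda_j(\Sigma_{[k]})\le2A_l+\sqrt2\,j^{-1/4}A_k .$$
As $j\le(2k/l)^2$, we have $L(j)\le3L(k/l)$. Also $j^{-1/4}L(j)$ is bounded. This proves (12).

The case $\vartheta=1/2$ gives $G_k\sqrt{k/N}\le CW_k$. The case $\vartheta=1$, applied to $\Sigma_{[p]}$ and combined with (6), gives
$$\Theta\le CA_pL(p/k)+C\max_{l\le k}A_lL(k/l).$$
Now $A_p=A_k+B_k$ and $(k/N)L(p/k)\le2\sqrt{k/N}\le2$. Thus (12) implies
$$V_k\le C(B_k+W_k), \tag{13}$$
and Theorem 2 completes the proof. ∎

### 6.3 Proof of Theorem 4

Assume $a_0>0$ and write $\rho=\rho(a)$. Put $a_p=0$ and $d_s=a_{s-1}-a_s\ge0$. Let $k$ be the smallest index with $B_k\le W_k$, which exists because $B_p=0$. Let $l\le k$ attain the maximum in $W_k$, and set
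$$H=\sum_{s=k}^ps\,d_s=ka_{k-1}+B_k .$$
Clearly $\rho\le2W_k$. If $k\ge2$, then $\rho\le2B_{k-1}\le2H$. If $k=1$, then $\rho\le2W_1\le4a_0\le4H$. So in all cases
$$\rho\le4H,\qquad\rho\le2A_l\,\psi(kL(k/l)/N). \tag{14}$$

*Construction.* Let $\varphi(u)=(1-|u|)_+^2$. Let $w$ be the Parzen window, equal to $1-6u^2+6|u|^3$ for $|u|\le1/2$ and to $2(1-|u|)_+^3$ otherwise. Both take values in $[0,1]$, and $w\ge1/4$ on $[-1/2,1/2]$. Their Fourier transforms are
$$\frac{4(y-\sin y)}{y^3}\asymp(1+|y|)^{-2}\qquad\text{and}\qquad\frac34\Big(\frac{\sin(y/4)}{y/4}\Big)^4 .$$
For a frequency $x$, let $|x|$ denote the distance to $2\pi\mathbb Z$. Poisson summation gives, for $s\ge1$,
$$P_s(x):=\sum_m\varphi(m/s)e^{\mathrm imx}\ge\frac{cs}{(1+s|x|)^2},\qquad0\le Q_s(x):=\sum_mw(m/s)e^{\mathrm imx}\le\frac{Cs}{(1+s|x|)^4}.$$
Let $J=1+\lfloor k/(2l)\rfloor$ and $x_j=2\pi(j-1)/k\in[0,\pi/l]$ for $1\le j\le J$. For an absolute constant $\eta\in(0,1/8]$, define
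$$g_0=\frac12\Big(\sum_{s<l}d_sP_s+a_{l-1}P_l\Big),\qquad g_j=g_0+\frac{\eta\rho}{2H}\sum_{s=k}^pd_s\{Q_s(\cdot-x_j)+Q_s(\cdot+x_j)\}. \tag{15}$$
Since $\sum_{s<l}sd_s+la_{l-1}=A_l$,
$$g_j(x)\ge g_0(x)\ge cA_l(1+l|x|)^{-2}. \tag{16}$$
The Fourier coefficient of $g_0$ at lag $m\ge0$ lies in $[0,a_m/2]$. That of $g_j-g_0$ is $(\eta\rho/H)\delta_m\cos(mx_j)$, where $\delta_m=\sum_{s\ge k}d_sw(m/s)\in[0,a_m]$. By (14), all the matrices $T_p(g_j)$, $0\le j\le J$, belong to $\mathcal G(a)$.

*Separation.* Put $c_0(m)=0$ and $c_j(m)=\cos(mx_j)$ for $j\ge1$. The sequences $c_1,\dots,c_J$ have period $k$. Over one period they are orthogonal, with squared norms at least $k/2$. Hence for $i\ne j$ and $s\ge k$,
$$\sum_{|m|\le s/2}\{c_i(m)-c_j(m)\}^2\ge\lfloor s/k\rfloor k/2\ge s/4 .$$
Let $\Delta=T_p(g_i)-T_p(g_j)$, with entries $\Delta_m$. Testing against $e_x$ shows that $|\sum_{|m|<p}(1-|m|/p)\Delta_m\cos mx|\le\|\Delta\|$ for all $x$. Consequently
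$$2\|\Delta\|\ge\frac{\eta\rho}H\sum_{|m|<p}\Big(1-\frac{|m|}p\Big)\delta_m\{c_i(m)-c_j(m)\}^2\ge\frac{\eta\rho}{8H}\sum_{s\ge k}\frac{sd_s}4=\frac{\eta\rho}{32}. \tag{17}$$

*Divergence.* Each $g_j$ has degree below $p$. So $T_p(g_j)$ is the leading block of the real circulant matrix of order $2p-1$ whose eigenvalues are $g_j(y)$, with $y$ running over the $2p-1$ Fourier frequencies. These circulants are positive definite and commute.

Let $\mathbb P_j$ be the law of the sample under $T_p(g_j)$, and let $u=g_j/g_0-1\ge0$. Discarding coordinates does not increase the Kullback–Leibler divergence, so
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac n2\sum_y\{u(y)-\log(1+u(y))\}\le\frac n2\sum_y\min\{u(y),u(y)^2\}.$$
For $s\ge l$ we have $1+l|y|\le(1+\pi)(1+s|y\pm x_j|)$. With $z=\eta\rho/A_l$, (15) and (16) give
$$u(y)\le\frac{Cz}H\sum_{s\ge k}sd_s\sum_\pm(1+s|y\pm x_j|)^{-2}.$$
Thus $\max_yu(y)\le Cz$ and $\sum_yu(y)\le Czp/k$. Using (14) and $\min\{\psi(t),\psi(t)^2\}\le4t$, we obtain
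$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le C\frac Nk\min(z,z^2)\le C\eta L(k/l)\le C\eta\log(J+1).$$

We now use the standard testing bound (Tsybakov (2009), Theorem 2.2 for $J=1$ and Theorem 2.5 for $J\ge2$). If $J+1$ parameters are pairwise at distance at least $d$, and $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac1{16}\log(J+1)$ for all $j$, then the minimax squared risk is at least $cd^2$. Choosing $\eta$ small and applying (17) proves the theorem. ∎

### 6.4 Proof of Theorem 5

In this subsection constants may depend on the parameters listed in the theorem. By scaling, the claim for $\mathcal G_\beta(M)$ reduces to $\rho(a)^2\asymp\phi_\beta$ for $a_m=(m+1)^{-\beta-1}$.

*The case $\beta>0$.* Here $W_k\asymp\psi(kL(k)/N)$ and $B_k\le Ck^{-\beta}1\{k<p\}$. Let $\kappa_0=(N/L(N))^{1/(2\beta+1)}\ge1$ and $\kappa=\min(p,\lceil\kappa_0\rceil)$. Since $L(\kappa_0)\asymp L(N)$,
$$\kappa_0L(\kappa_0)/N\asymp\kappa_0^{-2\beta},\qquad\kappa L(\kappa)/N\asymp\phi_\beta\le1.$$
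The choice $k=\kappa$ gives $\rho(a)^2\le C\phi_\beta$. For the converse, consider the smaller envelope
$$a_0'=1,\qquad a_m'=\kappa^{-\beta-1}1\{m<\kappa\}\quad(m\ge1). \tag{18}$$
For this envelope, $B_k\ge\kappa^{-\beta}/2$ if $k\le\kappa/2$, and $W_k\ge c\sqrt{\kappa L(\kappa)/N}$ otherwise. Hence $\rho(a)^2\ge\rho(a')^2\ge c\phi_\beta$.

*The case $\beta<0$.* Here $A_l\asymp l^{-\beta}$, so $W_k\asymp k^{-\beta}\sqrt{k/N}$. Also $B_p=0$, and $B_k\ge cp^{-\beta}$ for $k\le p/2$. Hence $\rho(a)\asymp p^{-\beta}/\sqrt n$.

*The case $\beta=0$.* Here $A_l\asymp L(l)$ and $B_k\asymp\log(p/k)$. Put $y_k=(kL(k)^3/N)^{1/2}$ and $y=y_p$. Taking $l=\lceil\sqrt k\rceil$ for the lower bound, we get
$$cy_k\le W_k\le C(y_k+y_k^2). \tag{19}$$
If $y\le1$, choose $k=p$. If $y>1$, choose $k=\lceil p/y^2\rceil$, for which $y_k^2\le2$ and $B_k\le2\log y$. In both cases $\rho(a)\le C\log(1+y)$. Conversely, (6) gives $y_k\ge y(k/p)^2$. So for every $k$,
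$$\log(1+y)\le2\log(p/k)+y(k/p)^2\le C(B_k+W_k).$$

*Upper bound over $\mathcal F_{\beta,r}$.* Keep $a_m=(m+1)^{-\beta-1}$ and let $g=2\pi f$. We use two results from approximation theory; see DeVore and Lorentz (1993), Chapters 4 and 7. By Jackson's theorem, there are real even trigonometric polynomials $q_l$ of degree below $l$ with $\|g-q_l\|_r\le Cl^{-\alpha}$. Nikolskii's inequality states that $\|q\|_\infty\le Cl^{1/r}\|q\|_r$ for polynomials of degree at most $l$. Together they give $\|q_{l'}-q_l\|_\infty\le Cl^{-\beta}$ for $l\le l'\le2l$. Dyadic summation then gives $\|q_l\|_\infty\le CA_l$.

For a projection $P$ of rank $j$ in $\mathbb C^k$, the function $|Pe_x|^2/k$ takes values in $[0,1]$ and has integral $2\pi j/k$. By Hölder's inequality,
$$j^{-1}|\operatorname{tr}PT_k(u)|\le C(k/j)^{1/r}\|u\|_r. \tag{20}$$
Apply this to $u=g-q_l$ with $l=\lceil k/j\rceil$. It yields $\Lambda_j(\Sigma_{[k]})\le CA_l+Cl^{-\beta}\le CA_l$. As $j\le2k/l$, inequality (12) holds, and hence so does (13).

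For $k\le p/2$, let $k'$ be the largest number $2^ik$ not exceeding $p$. By (20) with $j=1$,
$$b_k\le\|q_{k'}-q_k\|_\infty+Cp^{1/r}\|g-q_{k'}\|_r\le C\sum_{i\ge0:\,2^ik\le p}(2^ik)^{-\beta}\le CB_k .$$
For $k>p/2$, we have $b_p+V_p\le CW_p\le CW_k$. Theorem 2 therefore bounds the risk by $C\rho(a)^2\le C\phi_\beta$.

*Lower bound over $\mathcal F_{\beta,r}$.* For any envelope $a$, each symbol in (15) has the form $\sum_s\lambda_sR_s$ with $\lambda_s\ge0$ and $\sum_{s>m}\lambda_s\le a_m$. Here $R_s$ is a nonnegative even polynomial of degree below $s$ with mean one. Thus $R_s\le2s$, and $\|R_s\|_r\le Cs^{1-1/r}$.

If $\beta\le0$, then $0<\alpha<1$. Use the envelope $\varepsilon(m+1)^{-\beta-1}$. The terms with $2^{i-1}<s\le2^i$ form a polynomial of degree below $2^i$ with $L^r$ norm at most $C\varepsilon2^{-i\alpha}$. So $\|g_j\|_r\le C\varepsilon$, and Bernstein's inequality gives
$$\|g_j(\cdot+h)-g_j\|_r\le C\varepsilon\sum_{i\ge0}2^{-i\alpha}\min(1,2^i|h|)\le C\varepsilon|h|^\alpha .$$

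If $\beta>0$, use the envelope $\varepsilon a'$ from (18). Then $g_j$ is a constant in $[0,\varepsilon]$ plus a polynomial of degree below $\kappa$ with $L^r$ norm at most $C\varepsilon\kappa^{-\alpha}$. The increment of $g_j^{(\gamma)}$ therefore has norm at most $C\varepsilon\kappa^{\gamma-\alpha}\min(1,\kappa|h|)\le C\varepsilon|h|^{\alpha-\gamma}$.

In both cases, a small fixed $\varepsilon$ places all the matrices $T_p(g_j)$ in $\mathcal F_{\beta,r}(M_0,M)$. The proof of Theorem 4 then gives the lower bound $c\varepsilon^2\phi_\beta$. ∎

### 6.5 Proof of Corollary 1

Assume $a_0>0$, and denote the sum in the corollary by $s(p)$. Let $p$ be large. If $k\le p/\log p$, then $B_k\ge s(p)$. Otherwise $W_k\ge a_0/\sqrt{2n}$. Thus $\rho(a)\to0$ implies $s(p)\to0$.

Conversely, suppose $s(p)\to0$. Monotonicity gives $a_m\le M/(m+1)$ for some $M$. Let $k$ be obtained from $p$ by four iterations of $x\mapsto\lceil x/\log x\rceil$. Then $B_k$ is a sum of four values of $s(\cdot)$ at arguments tending to infinity, so $B_k\to0$. Also $k\sim p/\log^4p$, so $W_k\to0$ by (19). Theorem 1 completes the proof. ∎

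## 7 Proofs of Auxiliary Lemmas

### 7.1 Proof of Lemma 1

(a) Take the $j$ indices with the largest norms, and let $y_i$ be a unit leading eigenvector of $U_iSU_i^*$. Summing over these indices, $Q=\sum U_i^*y_iy_i^*U_i$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le j$. Apply Ky Fan's principle.

(b) The matrix $\Sigma_{[k]}$ has $\lfloor k/l\rfloor$ disjoint diagonal blocks equal to $\Sigma_{[l]}$. Placing the optimal projection of rank $j$ in each block proves the first inequality. The second holds because $\Lambda_j$ is nonincreasing in $j$. Hence $G_l\le G_k\le\Theta$, which gives $V_l\le V_k\le2\Theta/\sqrt n$.

If $k\le8l$, then $\Sigma_{[k]}$ is dominated by eight times its block diagonal part, which is a principal submatrix of $I_8\otimes\Sigma_{[l]}$. So $\Lambda_j(\Sigma_{[k]})\le8\Lambda_{\max(1,\lfloor j/8\rfloor)}(\Sigma_{[l]})$. It follows that $G_k\le CG_l$ and $V_k\le CV_l$.

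(c) Let $B$ attain $b_k$. Then $B'=B+b_kI\succeq\Sigma\succeq0$, and $B'$ is block tridiagonal. Let $P$ be the diagonal matrix equal to $I$ and $-I$ on alternate blocks. Then $\Sigma\preceq B'+PB'P$. The right side is twice the block diagonal part of $B'$, and so is dominated by $2D_k+4b_kI$.

(d) By the Carathéodory–Toeplitz theorem, $\Sigma_{[k]}=\int e_xe_x^*\,d\mu(x)$ for a finite positive measure $\mu$ on the circle. Partition the circle into arcs $I_i$ of length $2\pi/k$ centered at $x_i=2\pi i/k$. On $I_i$ we have $|e_{x_i}^*e_x|\ge2k/\pi$. Hence $k\mu(I_i)\le(\pi^2/4)v_k(x_i)$.

Let $P$ be the optimal projection of rank $j$ for $\Sigma_{[k]}$. The trigonometric polynomial $q(x)=|Pe_x|^2/k$ takes values in $[0,1]$ and has integral $2\pi j/k$. By Bernstein's inequality, the numbers $q_i=\sup_{I_i}q$ satisfy
$$\sum_iq_i\le\frac k{2\pi}\int q+\int|q'|\le8j .$$
Therefore
$$j\Lambda_j(\Sigma_{[k]})=k\int q\,d\mu\le\frac{\pi^2}4\sum_iq_iv_k(x_i)\le2\pi^2\sum_{i\le j}v_{k,(i)}.$$
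For $\vartheta\in\{1/2,1\}$ we have $L(j)^\vartheta\le L(i)^\vartheta L(j/i)$. The last bound in (6) now proves (d) with $C_1=4\pi^2$. ∎

### 7.2 Proof of Lemma 2

By Bernstein's inequality, $Z_k$ is at most twice the maximum of $|\hat v_k-v_k|$ over $8k$ equally spaced points. It is therefore enough to treat one grid $x_j=\theta+2\pi j/k$, $1\le j\le k$.

Let $U_j$ be the $\lfloor p/k\rfloor\times p$ matrix whose $i$th row equals $k^{-1/2}e_{x_j}^*$ on the $i$th block and zero elsewhere. Then $U_jU_j^*=I$ and $\sum_jU_j^*U_j\preceq I$. Write $\nu=\nu_k$, $m_j=v_k(x_j)$ and $w_j=\|U_j\Sigma U_j^*\|\le\|\Sigma\|$. By Lemma 1(c),
$$m_j\le w_j\le2m_j+4b_k .$$

The variable $\nu\hat v_k(x_j)=\sum_i|U_jX_i|^2$ is distributed as $\sum_s\lambda_s\zeta_s^2$. Here the $\zeta_s$ are independent standard normal, $0\le\lambda_s\le w_j$ and $\sum\lambda_s=\nu m_j$. Lemma 1 of Laurent and Massart (2000) states that $|\sum\lambda_s(\zeta_s^2-1)|\le2\|\lambda\|_2\sqrt u+2\|\lambda\|_\infty u$ with probability at least $1-2e^{-u}$. On this event,
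$$|\hat v_k(x_j)-m_j|\le2\sqrt{m_jw_ju/\nu}+2w_ju/\nu\le2b_k+3m_j\sqrt{u/\nu}+4w_ju/\nu .$$

Rank each of the sequences $(m_j)$ and $(w_j)$ in decreasing order, and let $r_j$ be the smaller of the two ranks of $j$. Then $\sum_jr_j^{-2}\le4$. Lemma 1(a) gives $m_j\sqrt{\log r_j}\le G_k$ and $w_j\log r_j\le\Theta$. Take $u=t+2\log r_j$, sum the failure probabilities, and use $\nu\ge N/(2k)$. ∎

### 7.3 Proof of Lemma 3

*Step 1: reduction to a Hankel matrix.* Index coordinates by $0,\dots,p-1$. Let $E=S_p-\Sigma$, and let $\epsilon_m$ be the mean of its $m$th diagonal. Let $J$ be the matrix that reverses the coordinates, and put $u_z=(1,z,\dots,z^{p-1})^T$. Define
$$\Phi_E(z)=u_z^TEJu_z=\sum_h\varphi_hz^h,\qquad\text{so that}\qquad\varphi_{p-1+m}=(p-|m|)\epsilon_m .$$
Let $\mathsf H=(\varphi_{s+t}/(s+t+1))_{0\le s,t<p}$. The matrix $\mathsf HJ+(\mathsf HJ)^T$ is Toeplitz with entries $2p\epsilon_m/(p+|m|)$. Multiplying it entrywise by $1-\frac12(1-|m|/p)$ gives $\hat\Sigma_p-\Sigma$. By Schur's inequality, $\|\hat\Sigma_p-\Sigma\|\le3\|\mathsf H\|$.

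The theorems of Nehari and Fefferman bound $\|\mathsf H\|$ by a constant times the BMO seminorm of a primitive of $\Phi_E$; see Peller (2003), Chapter 1. With the Carleson measure characterization of BMO (Garnett (2007), Theorem VI.3.4), this gives
$$\|\mathsf H\|^2\le C\sup_{l,I}\ l\int_I\int_{1-1/l}^1|\Phi_E(re^{\mathrm ix})|^2(1-r)\,dr\,dx. \tag{21}$$
Here $l=1,2,4,\dots$, and $I$ runs over the $l$ dyadic arcs of length $2\pi/l$. Dyadic arcs suffice because every arc is covered by two of comparable length.

Write $1-r=s/h$, with $h\in\{l,2l,4l,\dots\}$ and $s\in(1/2,1]$. On the unit circle $|\Phi_E|\le pZ_p$, and the maximum principle extends this to the disc. So the layers $h>p$ contribute at most $CZ_p^2$ to (21).

For $h\le p$, $\theta\in[0,1)$ and $0\le j<h$, put $z_{hj}=(1-s/h)e^{2\pi\mathrm i(j+\theta)/h}$. Let $I_h=\{j:2\pi j/h\in I\}$, a set of $h/l$ indices. Define
$$Y_{I,h}(E)^2=\sum_{j\in I_h}\Big|\frac{\Phi_E(z_{hj})}h\Big|^2,\qquad\mathcal N_{s,\theta}(E)^2=\max_{l\le p,\,I}\ \sum_{l\le h\le p}\frac lhY_{I,h}(E)^2,$$
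where $l$ and $h$ are powers of two. Changing variables in (21) gives
$$\|\hat\Sigma_p-\Sigma\|^2\le CZ_p^2+C\int_0^1\!\!\int_{1/2}^1\mathcal N_{s,\theta}(E)^2\,ds\,d\theta. \tag{22}$$

Put $\Psi(t)=V_p+\|\Sigma\|\psi(t/n)$. A nonnegative variable that is at most $C\Psi(t)$ with probability $1-Ce^{-t}$, for all $t$, has $L^q$ norm at most $C\Psi(q)$ for all $q\ge2$. The converse holds by Markov's inequality. By (22), Lemma 2 and Minkowski's inequality, it suffices to prove this moment bound for $\mathcal N=\mathcal N_{s,\theta}$ with $s$ and $\theta$ fixed.

*Step 2: decoupling.* The function $\mathcal N$ is a seminorm on all real $p\times p$ matrices. Let $X_i'$ be independent copies of the $X_i$, and put $X_i^\pm=(X_i\pm X_i')/\sqrt2$. These are independent $N_p(0,\Sigma)$ vectors, and
$$X_iX_i^T-X_i'X_i'^T=X_i^+(X_i^-)^T+X_i^-(X_i^+)^T.$$
By Jensen's inequality, $\|\mathcal N(E)\|_{L^q}\le2\|\mathcal N(E')\|_{L^q}$, where $E'=n^{-1}\sum_iX_i^+(X_i^-)^T$.

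Fix $h$, and let $U$ be the $h\times p$ matrix with rows $h^{-1/2}u_{z_{hj}}^T$. Then
$$\frac{\Phi_{E'}(z_{hj})}h=\frac1n\sum_{i=1}^n\xi_{ij}\eta_{ij},\qquad\xi_i=UX_i^+,\quad\eta_i=UJX_i^- .$$
Since $J\Sigma J=\Sigma$, the vectors $\xi_i,\eta_i$ are independent and identically distributed, with $\mathbb E\xi_i\xi_i^*=R:=U\Sigma U^*$.

*Step 3: the eigenvalues of $R$.* The number $\zeta=z_{hj}^h$ does not depend on $j$, and $|\zeta|\le e^{-1/2}$. Hence $U=F\sum_{b\ge0}\zeta^b\Pi_b$. Here $\Pi_b$ extracts the $b$th block of length $h$, padded with zeros if necessary, and $F=(h^{-1/2}z_{hj}^m)_{0\le j,m<h}$ has norm at most one. For a projection $P$ of rank $j$, the triangle inequality in the Frobenius norm gives
$$\|PU\Sigma^{1/2}\|_F\le\sum_b|\zeta|^b\{j\Lambda_j(\Sigma_{[h]})\}^{1/2}.$$
So $\Lambda_j(R)\le7\Lambda_j(\Sigma_{[h]})$. By Lemma 1(b),
$$\|R\|\le7\|\Sigma\|,\qquad\Lambda_j(R)\,\psi\{L(jp/h)/n\}\le CV_p\quad(j\le h). \tag{23}$$

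Fix an arc $I$ of length $2\pi/l$, and put $D=h/l$. Let $w_I$ be the norm of the principal submatrix of $R$ on $I_h$, and let $\mu_I^2=\sum_{j\in I_h}R_{jj}^2$. By Lemma 1(a), (23) and (6),
$$\frac{\mu_I^2}n\le CV_p^2\sum_{i\le D}\frac1{L(ip/h)}\le CV_p^2\sum_{i\le D}\frac{L(D/i)}{L(p/l)}\le\frac{CDV_p^2}{L(p/l)}. \tag{24}$$

*Step 4: concentration.* We use Gaussian concentration in the following form. A seminorm of a standard Gaussian vector, with Lipschitz constant $\lambda$, exceeds its root mean square by more than $\lambda\sqrt{2u}$ with probability at most $e^{-u}$.

Put $\chi_j^2=\sum_i|\eta_{ij}|^2$ and $\Gamma^2=\sum_{j\in I_h}R_{jj}\chi_j^2$. We apply the inequality three times.

- Given the $\eta_i$, the variable $nY_{I,h}(E')$ has root mean square $\Gamma$ and Lipschitz constant at most $\sqrt{w_I}\max_{j\in I_h}\chi_j$.
- The variable $\Gamma$ has root mean square $\sqrt n\,\mu_I$ and Lipschitz constant at most $w_I$.
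- Each $\chi_j$, $j\in I_h$, has root mean square at most $\sqrt{nw_I}$ and Lipschitz constant at most $\sqrt{w_I}$.

With a union bound over the $D$ variables $\chi_j$, we find that with probability at least $1-3e^{-u}$,
$$Y_{I,h}(E')\le\mu_I/\sqrt n+Cw_I\,\psi\{(u+\log D)/n\}. \tag{25}$$

For fixed $l$ and $h$, let $r_I$ be the rank of $w_I$ in decreasing order among the $l$ arcs. By Lemma 1(a), $w_I\le\Lambda_{r_I}(R)$. Take
$$u=t+2\log(r_Ip/h)+\log D .$$
Summed over the ranks and over the powers of two $h$ and $D$, the failure probabilities total at most $Ce^{-t}$. By (23), the last term in (25) is at most $CL(D)\Psi(t)$. Using (24), we obtain with probability at least $1-Ce^{-t}$,
$$\mathcal N(E')^2\le C\max_{l\le p}\sum_{l\le h\le p}\Big\{\frac{V_p^2}{L(p/l)}+\frac{L(h/l)^2}{h/l}\Psi(t)^2\Big\}\le C\Psi(t)^2 .$$
The last step holds because the sum has at most $2L(p/l)$ terms and $\sum_i2^{-i}L(2^i)^2<\infty$. This tail bound gives the required moments. ∎

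### 7.4 Proof of Lemma 4

Write $\hat\Theta=n^{-1}\sum_iM_i$, where $M_i$ is the maximum in (4) for the $i$th series. Lemma 2 with $n=1$ and $k=p$ gives $\mathbb EM_1^2\le C\Theta^2$, because $\|\Sigma\|\le\Theta$. The first claim follows by convexity.

By Lemma 1(d), there is $j$ such that $v=v_{p,(j)}$ satisfies $\Theta\le C_1vL(j)$. Since $v\le\|\Sigma\|\le\Theta$,
$$\Theta/\|\Sigma\|\le C_1L(j),\qquad\|\Sigma\|\le C_1vL(j). \tag{26}$$
At each of the $j$ Fourier frequencies with the largest values of $v_p$, either the real or the imaginary part of $p^{-1/2}e_x^*X_1$ has variance at least $v/2$. Call these parts $\xi_1,\dots,\xi_j$. By Parseval's identity they are the image of $X_1$ under a contraction. Their covariance matrix therefore has norm at most $\|\Sigma\|$.

We select a subfamily greedily, in the spirit of the restricted invertibility principle of Bourgain and Tzafriri (1987). If $\Pi$ is an orthogonal projection of rank $d$ in $L^2(\mathbb P)$, then $\sum_i\mathbb E(\Pi\xi_i)^2\le d\|\Sigma\|$. So as long as $d\le jv/(4\|\Sigma\|)$ variables have been selected, another has conditional variance at least $v/4$ given them. By (26), at least $j/\{4C_1L(j)\}$ variables can be selected in this way.

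Shifting a centered normal law cannot increase the mass of a symmetric interval. Also, a standard normal $\zeta$ satisfies $\mathbb P\{\zeta^2>L(j)\}\ge c\{jL(j)\}^{-1/2}$. Successive conditioning now gives
$$\mathbb P\{M_1\le vL(j)/4\}\le\exp\{-cj^{1/2}L(j)^{-3/2}\}\le Ce^{-5C_1L(j)}\le Ce^{-5\Theta/\|\Sigma\|}.$$
On $\Omega^c$ we have $\hat\Theta<vL(j)/8$, so at least half of the $M_i$ are at most $vL(j)/4$. By Markov's inequality, $\mathbb P(\Omega^c)$ is at most twice the probability just bounded. ∎
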